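# A short proof of the 2-link theorem for two nonlinear monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crama and Rodríguez-Heck proved that, for an unconstrained multilinear 0–1 problem with two nonlinear monomials, the standard linearization inequalities and the 2-link inequalities describe the convex hull of the integer solutions. This note gives a short, self-contained proof of their theorem. We assign one subinterval of $[0,1)$ to each variable, and read off from these intervals a convex combination of integer solutions equal to a given point of the relaxation. The proof needs no extended formulation, no projection, and no earlier integrality result, not even the one for a single monomial. It treats overlapping, disjoint and nested monomials at once.

**Keywords—** multilinear binary optimization, standard linearization, 2-link inequalities, convex hull proofs

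## 1 Introduction

Let $[n]=\{1,\dots,n\}$, and let $\mathcal S$ be a family of subsets of $[n]$, each with at least two elements. The problem behind this note is to optimize a multilinear polynomial

$$f(x)=\sum_{R\in\mathcal S}a_R\prod_{i\in R}x_i+\sum_{i\in[n]}a_ix_i$$

over $\{0,1\}^n$. With one new variable $y_R$ for each nonlinear monomial, the objective becomes linear on the set

$$X_{SL}=\Big\{(x,y)\in\{0,1\}^{n+|\mathcal S|} \;\Big|\; y_R=\prod_{i\in R}x_i,\ \forall R\in\mathcal S\Big\}.$$

We write $P^*_{SL}=\operatorname{conv}(X_{SL})$. The *standard linearization polytope* $P_{SL}$ consists of the points of $[0,1]^{n+|\mathcal S|}$ that satisfy, for all $R\in\mathcal S$,

$$y_R\le x_i,\qquad \forall i\in R, \tag{1}$$

$$y_R\ge\sum_{i\in R}x_i-(|R|-1). \tag{2}$$

Crama and Rodríguez-Heck [4] strengthened $P_{SL}$ by the *2-link inequalities*. Their main theorem states that the resulting polytope equals $P^*_{SL}$ when $\mathcal S=\{S,T\}$. Their proof adds a variable $y_{S\cap T}$ and uses the known convex hull for one monomial to show that the faces $y_{S\cap T}=0$ and $y_{S\cap T}=1$ are integral. It then applies Balas' theorem on unions of polytopes [1] and removes the extra variables by an inductive Fourier–Motzkin elimination. For nested monomials, the description follows from work of Fischer, Fischer and McCormick [7].

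Later results provide other routes to the theorem. It is a special case of the description of $P^*_{SL}$ by flower inequalities for $\gamma$-acyclic hypergraphs, due to Del Pia and Khajavirad [6]. The shortest route that we know from the literature has three steps. One adds $y_{S\cap T}$ and takes the convex hulls of three single products. One shows that gluing these polytopes along $y_{S\cap T}$ preserves integrality, using results on decomposition or Berge-acyclicity [3, 5, 6, 10]. Finally, one projects $y_{S\cap T}$ out.

Our contribution is a direct proof that needs neither the single-product hull, nor gluing, nor projection. Its only ingredient is that intervals of sufficient total length can be placed so as to cover a segment.

Certifying membership in a 0–1 polytope by sets of prescribed measure is Zuckerberg's method [11], which we use in the form given by Gupte, Kalinowski, Rigterink and Waterer [9]. That paper treats a product of two variables in this way, and Bärmann and Schneider [2] give many other applications, including a routine that lays sets end to end. The case $a=0$ of Lemma 1 below is essentially the sharpness of the classical bounds on the probability of a union, due to Fréchet [8]. The number $r$ in our proof corresponds to a particular value of $1-y_{S\cap T}$, the auxiliary variable of [4]. What we add is the placement of the intervals for two monomials, which we have not seen elsewhere. None of the cited results is assumed in the proof.

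Section 2 recalls the 2-links and checks their validity. Section 3 proves the theorem, and Section 4 concludes.

## 2 Definition and validity of 2-link inequalities

**Definition 1** ([4]). *For distinct $S,T\in\mathcal S$, the* 2-link *associated with $(S,T)$ is the inequality*

$$y_S\le y_T-\sum_{i\in T\setminus S}x_i+|T\setminus S|. \tag{3}$$

*We denote by $P^{2links}_{SL}$ the set of points of $P_{SL}$ that satisfy the 2-links of all ordered pairs.*

It is convenient to complement the variables. Put $\bar x_i=1-x_i$ and $\bar y_R=1-y_R$, and write $\bar x(A)=\sum_{i\in A}\bar x_i$ for $A\subseteq[n]$. Then $P^{2links}_{SL}$ is the set of points of the unit cube that satisfy

$$\bar x_i\le \bar y_R,\qquad \forall R\in\mathcal S,\ i\in R, \tag{4}$$

$$\bar y_R\le \bar x(R),\qquad \forall R\in\mathcal S, \tag{5}$$

$$\bar y_S\le \bar y_T+\bar x(S\setminus T),\qquad \forall S,T\in\mathcal S,\ S\ne T. \tag{6}$$

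Here (4) is (1), (5) is (2), and (6) is the 2-link associated with $(T,S)$.

**Proposition 1** ([4]). **Validity.** $P^*_{SL}\subseteq P^{2links}_{SL}$.

*Proof.* On $X_{SL}$ we have $\bar y_R=\max_{i\in R}\bar x_i$. This gives (4) and (5). It also gives (6), because every index of $S$ lies in $T$ or in $S\setminus T$. □

## 3 The case of two nonlinear monomials

In this section $\mathcal S=\{S,T\}$. We make no assumption on how $S$ and $T$ intersect, and $S\cup T$ may be a proper subset of $[n]$.

**Theorem 1** (Crama and Rodríguez-Heck [4]). *If $f$ has two nonlinear monomials, then $P^*_{SL}=P^{2links}_{SL}$.*

All intervals below are of the form $[\alpha,\beta)$ and may be empty.

**Lemma 1.** *Let $0\le a\le b$, and let $\ell_1,\dots,\ell_k\in[0,b]$ satisfy $b\le a+\ell_1+\dots+\ell_k$. Then there are subintervals of $[0,b)$, of lengths $\ell_1,\dots,\ell_k$, that together cover $[a,b)$.*

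*Proof.* Since $b-a\le\sum_j\ell_j$, we can cut $[a,b)$ into consecutive pieces such that the $j$th piece has length at most $\ell_j$. Since $\ell_j\le b$, we can enlarge the $j$th piece inside $[0,b)$ to length exactly $\ell_j$. (If $k=0$, then $a=b$ and there is nothing to cover.) □

*Proof of Theorem 1.* By Proposition 1, it suffices to show that each $(x,y)\in P^{2links}_{SL}$ lies in $P^*_{SL}$. Set

$$r=\min\{\bar y_S,\ \bar y_T,\ \bar x(S\cap T)\}.$$

Then

$$\bar y_S\le r+\bar x(S\setminus T). \tag{7}$$

Indeed, this is trivial if $r=\bar y_S$, it is the 2-link (6) if $r=\bar y_T$, and it is (5) if $r=\bar x(S\cap T)$.

We now choose, for each $i\in[n]$, an interval $I_i\subseteq[0,1)$ of length $\bar x_i$.

1. For $i\in S\cap T$, place the intervals inside $[0,r)$ so that they cover $[0,r)$. Lemma 1 applies because $\bar x_i\le r\le\bar x(S\cap T)$, by (4) and the definition of $r$.
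2. For $i\in S\setminus T$, place the intervals inside $[0,\bar y_S)$ so that they cover $[r,\bar y_S)$. Lemma 1 applies by (4) and (7).
3. For $i\in T\setminus S$, do the same with $S$ and $T$ exchanged.
4. For $i\notin S\cup T$, take $I_i=[0,\bar x_i)$.

As $r\le\bar y_S$ and $r\le\bar y_T$, we obtain

$$\bigcup_{i\in S}I_i=[0,\bar y_S),\qquad \bigcup_{i\in T}I_i=[0,\bar y_T). \tag{8}$$

For $t\in[0,1)$, let $(x(t),y(t))$ be the point of $X_{SL}$ in which $x_i(t)=0$ exactly when $t\in I_i$. By (8), for $R\in\{S,T\}$, the product $y_R(t)$ is zero exactly when $t<\bar y_R$. Therefore

$$\int_0^1x_i(t)\,dt=1-\bar x_i=x_i,\qquad \int_0^1y_R(t)\,dt=1-\bar y_R=y_R.$$

So $(x,y)$ is the average of a step function with values in $X_{SL}$, that is, a convex combination of points of $X_{SL}$. □

**Remark 1.** The proof produces the convex combination explicitly. For instance, let $S=\{1,2,3\}$, $T=\{1,2,4\}$, $x=(0.7,0.8,0.6,0.8)$ and $(y_S,y_T)=(0.3,0.6)$. Then $r=0.4$, and we may take

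$$I_1=[0,0.3),\quad I_2=[0.2,0.4),\quad I_3=[0.3,0.7),\quad I_4=[0,0.2).$$

This gives the following decomposition.

| range of $t$ | weight | $x(t)$ | $(y_S(t),y_T(t))$ |
|---|---|---|---|
| $[0,0.2)$ | 0.2 | $(0,1,1,0)$ | $(0,0)$ |
| $[0.2,0.3)$ | 0.1 | $(0,0,1,1)$ | $(0,0)$ |
| $[0.3,0.4)$ | 0.1 | $(1,0,0,1)$ | $(0,0)$ |
| $[0.4,0.7)$ | 0.3 | $(1,1,0,1)$ | $(0,1)$ |
| $[0.7,1)$ | 0.3 | $(1,1,1,1)$ | $(1,1)$ |

**Remark 2.** The same proof gives $P^*_{SL}=P^{2links}_{SL}$ for any number of monomials, provided that some set $K$ is contained in all of them and is the intersection of any two distinct ones. (For a single monomial, take $K=\emptyset$.) Let $r$ be the minimum of $\bar x(K)$ and of all the $\bar y_R$. The argument for (7) gives $\bar y_R\le r+\bar x(R\setminus K)$ for every $R\in\mathcal S$. Now apply step 1 to $K$, step 2 to each of the disjoint sets $R\setminus K$, and step 4 to the remaining indices. This extension also follows from the theorem on $\gamma$-acyclic hypergraphs in [6].

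## 4 Conclusions

We have derived the two-monomial theorem of Crama and Rodríguez-Heck from one elementary covering lemma. The proof also shows why the 2-links are the inequalities that the standard linearization lacks. The intervals of the shared variables must stay inside both $[0,\bar y_S)$ and $[0,\bar y_T)$. If $\bar y_T<\bar y_S$, the segment $[\bar y_T,\bar y_S)$ can therefore be covered only by variables of $S\setminus T$, and the 2-link (6) says exactly that their intervals are long enough to do so.

For more monomials, some restriction such as the one in Remark 2 is necessary: [4] gives an example with three monomials in which $P^{2links}_{SL}\ne P^*_{SL}$. It would be interesting to see whether a similar placement of intervals yields a short proof of the full theorem of [6] on flower inequalities.
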